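# METRIC REGULARITY OF PARAMETRIC GENERALIZED INEQUALITY SYSTEMS ALONG FINITE-DIMENSIONAL SUBSPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F:X\times Y\rightrightarrows Z$ have locally closed graph, where $X,Y,Z$ are Asplund spaces and $X$ is weakly compactly generated. Under some additional assumptions, Huy and Yao derived Robinson metric regularity of the system $0\in F(x,y)$ from sequential normal compactness and a pointbased coderivative condition. We prove that these two hypotheses are equivalent to a stronger property: every point near the reference point can be moved into the graph by changing $x$ within one fixed finite-dimensional subspace $L$, by at most $c$ times its distance to the graph. A nearly shortest correction can be selected at random so that, on any given ball of radius $t$, it varies by at most $st$ except with probability $O(c\dim L/s)$. This order in $\dim L$ and $s$ is optimal. If $\dim Z<\infty$, the coderivative gives the exact modulus along $L$, taken uniformly in the right-hand side. Among Asplund spaces $X$, the equivalence holds for all such systems exactly when the dual ball of $X$ is weak* angelic.

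*Mathematics Subject Classification:* 49J52, 49J53, 90C31, 46B26.

*Key words and phrases:* Robinson metric regularity, Mordukhovich coderivative, sequential normal compactness, finite-dimensional reduction, random selection.

## 1. Introduction

We consider the parametric generalized inequality system

$$0\in F(x,y),\tag{1.1}$$

where $F:X\times Y\rightrightarrows Z$ acts between Banach spaces, $x$ is the unknown and $y$ is the parameter. Constraint systems, generalized equations and variational inequalities all have this form. The solution map is

$$G(y)=\{x\in X: 0\in F(x,y)\}.\tag{1.2}$$

Fix $\omega_0=(x_0,y_0,0)\in\operatorname{gph}F$. Metric regularity in the sense of Robinson [20] means that

$$\operatorname{dist}(x,G(y))\le c\operatorname{dist}(0,F(x,y))\tag{1.3}$$

whenever $(x,y)$ is near $(x_0,y_0)$ and the right-hand side is small.

Ledyaev and Zhu [13] obtained (1.3) from coderivative bounds on a neighborhood. In finite dimensions, Yen and Yao [21] obtained it from the pointbased condition

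$$(0,y^*)\in D^*F(\omega_0)(z^*)\ \Longrightarrow\ y^*=0,\ z^*=0.\tag{1.4}$$

Huy and Yao [11, Theorem 3.4] extended this to weakly compactly generated (WCG) Asplund spaces. They assumed that $F$ is sequentially normally compact (SNC) and that the metric projection of $0$ onto $F(x,y)$ is inner semicompact in $x$. Later criteria in Asplund, Banach and metric spaces appear in [5, 10, 17, 18], and finite-dimensional directional criteria in [8, 9].

For the estimate (1.3) alone, the hypotheses of [11] are more than is needed. Mordukhovich's criterion [16, Theorem 4.18], applied to $x\mapsto\{(y,z):z\in F(x,y)\}$, gives (1.3) in all Asplund spaces under a partial compactness condition. To our knowledge, however, the existing theorems allow the correction of $x$ to lie anywhere in $X$, and for general nonconvex systems they give no stable way of choosing it.

Our objective is to strengthen the conclusion of [11] until it becomes equivalent to SNC together with (1.4). We drop inner semicompactness and the WCG assumptions on $Y$ and $Z$. For locally closed graphs in Asplund spaces, with $X$ WCG, Theorem 3.2 shows the following.

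- SNC and (1.4) hold if and only if corrections can be taken in one fixed finite-dimensional subspace $L\subset X$, with length bounded by a multiple of the distance to $\operatorname{gph}F$. The coderivative identifies all such $L$.
- A nearly shortest correction can be chosen at random so that it is Lipschitzian in probability, although a continuous choice may not exist. This appears to be new in finite dimensions too.
- If $\dim Z<\infty$, the modulus along $L$, uniform in the right-hand side, has an exact pointbased formula. Its infimum over $L$ is the usual coderivative constant, which for the ordinary modulus is in general only an upper bound (compare [16, Theorem 4.10]).

The idea that normal compactness gives finite-dimensional estimates for normals comes from Loewen [15] and Ioffe [12]. Its dependence on the geometry of the space was studied by Fabian and Mordukhovich [7]. The random construction uses the rounding rule of Calinescu, Karloff and Rabani [4] at every scale, in the spirit of Lee and Naor [14].

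Section 2 collects the tools. Section 3 contains the theorem, its proof, examples showing sharpness, and three corollaries.

## 2. Preliminaries

All spaces are real Banach spaces. Products carry the sum norm, and $B_r(p)$ denotes a closed ball. The norm of the restriction of a functional $p^*$ to a subspace $E$ is written $\|p^*\|_E$.

Closed subspaces and finite products of Asplund spaces are Asplund. Every bounded sequence in the dual of an Asplund space has a weak* convergent subsequence. See [16] for these facts and for the definitions below.

Let $S$ be a subset of an Asplund space, locally closed around $\bar p\in S$. The *Fréchet normal cone* at $p\in S$ is

$$\widehat N(p;S)=\{p^*:\langle p^*,p'-p\rangle\le o(\|p'-p\|)\text{ for }p'\in S\}.$$

The *Mordukhovich normal cone* $N(\bar p;S)$ consists of the weak* limits of sequences $p_k^*\in\widehat N(p_k;S)$ with $p_k\to\bar p$. The set is *SNC* at $\bar p$ if every such sequence with weak* limit $0$ tends to $0$ in norm. A multifunction is SNC if its graph is. The *coderivative* is given by

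$$(x^*,y^*)\in D^*F(\omega_0)(z^*)\iff(x^*,y^*,-z^*)\in N(\omega_0;\operatorname{gph}F).$$

We call $F$ *graphically regular* at $\omega_0$ if the two normal cones to its graph agree there.

A multifunction $\Psi:P\rightrightarrows Q$ is *pseudo-Lipschitzian* around $(\bar p,\bar q)\in\operatorname{gph}\Psi$ with constant $\ell$ if there is a neighborhood $V$ of $\bar q$ such that

$$\Psi(p')\cap V\subset\Psi(p)+\ell\|p-p'\|B_1(0)\quad\text{for }p,p'\text{ near }\bar p.$$

**Theorem 2.1** ([16, Theorem 4.7]). *Let $P,Q$ be Asplund and let $\operatorname{gph}\Psi$ be locally closed around $(\bar p,\bar q)$. The infimum of the pseudo-Lipschitzian constants of $\Psi$ around this point equals the infimum of all $\ell>0$ such that $\|p^*\|\le\ell\|q^*\|$ for all Fréchet normals $(p^*,q^*)$ to $\operatorname{gph}\Psi$ at all points near $(\bar p,\bar q)$. Here $\inf\emptyset=\infty$.*

A space $V$ has a *weak\* angelic dual ball* if every point in the weak* closure of a bounded set $A\subset V^*$ is the weak* limit of a sequence in $A$. WCG spaces have this property, because their dual balls are Eberlein compacta [1]. The Asplund space $C[0,\omega_1]$ does not. The next lemma adapts an argument of Nyikos [19].

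**Lemma 2.2.** *Let $V$ have a weak\* angelic dual ball. Let $A_k\subset V^*$, $k\ge1$, be uniformly bounded sets, each having $0$ in its weak\* closure. Then there are $k_j\to\infty$ and $a_j^*\in A_{k_j}$ with $a_j^*\xrightarrow{w^*}0$.*

*Proof.* We may assume $V\ne\{0\}$. Choose $v,v^*$ with $\langle v^*,v\rangle=1$ and put

$$A=\bigcup_k\{a^*+v^*/k:\ a^*\in A_k,\ |\langle a^*,v\rangle|\le1/(2k)\}.$$

The weak* closure of this bounded set contains every $v^*/k$, hence also $0$. Take a weak* null sequence $a_j^*+v^*/k_j$ in $A$. Its $j$th term is at least $1/(2k_j)$ at $v$. So $k_j\to\infty$, and therefore $a_j^*\xrightarrow{w^*}0$. ∎

The second lemma is the estimate behind the rounding rule of [4].

**Lemma 2.3.** *Give a finite set $\Lambda$ a uniformly random order, and let $\theta$ be independent of it and uniform on $[1,2]$. For $\phi:\Lambda\to\mathbb R$ with $\min\phi\le1$, let $\lambda(\phi)$ be the first element at which $\phi\le\theta$. Fix such a $\phi$ and $\tau>0$. Outside an event of probability at most $2\tau(1+\log|\Lambda|)$, we have $\lambda(\phi')=\lambda(\phi)$ for all such $\phi'$ with $\max|\phi'-\phi|\le\tau$.*

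*Proof.* Let $w$ be the first element with $\phi(w)\le\theta+\tau$. If $\phi(w)\le\theta-\tau$, then $\lambda(\phi')=w$ for all the functions $\phi'$ in question.

List $\Lambda$ as $w_1,w_2,\dots$ with $\phi$ nondecreasing. If $w=w_j$ and $\phi(w)>\theta-\tau$, then $|\theta-\phi(w_j)|\le\tau$, and $w_j$ precedes $w_1,\dots,w_{j-1}$ in the random order. This has probability at most $2\tau/j$. Sum over $j$. ∎

## 3. Main Results

Put $\Omega=X\times Y\times Z$ and $S=\operatorname{gph}F$, and regard $X$ and $Z$ as subspaces of $\Omega$. We write points as $\omega=(x,y,z)$ and normals to $S$ as $\omega^*=(x^*,y^*,-z^*)$. Throughout this section, $X,Y,Z$ are Asplund and $S$ is locally closed around $\omega_0$.

**Definition 3.1.** For a closed subspace $M\subset X$, let

$$\rho_M(x,y,z)=\inf\{\|u\|:\ u\in M,\ z\in F(x+u,y)\}.$$

We call $M$ *correcting*, with constant $c>0$, if

$$\rho_M(\omega)\le c\operatorname{dist}(\omega,S)\quad\text{for all }\omega\text{ near }\omega_0.\tag{3.1}$$

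The *modulus along $M$*, denoted by $\operatorname{reg}_M$, is the infimum of all $c>0$ such that $\rho_M(x,y,z)\le c\operatorname{dist}(z,F(x,y))$ for all $(x,y,z)$ near $\omega_0$.

Estimate (3.1) implies (1.3), because

$$\operatorname{dist}(x,G(y))\le\rho_M(x,y,0),\qquad \operatorname{dist}((x,y,0),S)\le\operatorname{dist}(0,F(x,y)).$$

Unlike (1.3), it also gives information when $F(x,y)=\emptyset$.

**Theorem 3.2.** *Let $X,Y,Z$ be Asplund spaces, let $X$ have a weak\* angelic dual ball (for instance, let $X$ be WCG), and let $\operatorname{gph}F$ be locally closed around $\omega_0$. The following are equivalent:*

(a) *$F$ is SNC at $\omega_0$ and (1.4) holds;*

(b) *some finite-dimensional subspace of $X$ is correcting.*

*If they hold, then so do the following assertions.*

(i) *A finite-dimensional subspace $L\subset X$ is correcting if and only if no nonzero element of $N(\omega_0;S)$ vanishes on $L$.*

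(ii) *Let $L$ be finite-dimensional and correcting with constant $c$, and let $\varepsilon>0$. There are a neighborhood $U$ of $\omega_0$ and a random map $u:U\to L$ such that, for every outcome and every $\omega=(x,y,z)\in U$,*

$$z\in F(x+u(\omega),y),\qquad\|u(\omega)\|\le(1+\varepsilon)\rho_L(\omega).\tag{3.2}$$

*For each $\omega\in U$ and $s,t>0$, the estimate*

$$\|u(\omega')-u(\omega)\|\le st\quad\text{for all }\omega'\in U\cap B_t(\omega)\tag{3.3}$$

*holds outside an event of probability at most $C_\varepsilon\,c\dim L/s$, where $C_\varepsilon$ depends only on $\varepsilon$.*

(iii) *If $\dim Z<\infty$, then every finite-dimensional correcting $L$ satisfies*

$$\operatorname{reg}_L=\sup\{\|z^*\|:(x^*,y^*)\in D^*F(\omega_0)(z^*),\ \|x^*\|_L\le1\}.\tag{3.4}$$

*The infimum of $\operatorname{reg}_L$ over these subspaces is*

$$\kappa:=\sup\{\|z^*\|:(x^*,y^*)\in D^*F(\omega_0)(z^*),\ \|x^*\|\le1\}.\tag{3.5}$$

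The proof rests on three propositions. For a subspace $E\subset\Omega$, let $\nu(E,M)$ be the infimum of all $\ell>0$ such that $\|\omega^*\|_E\le\ell\|x^*\|_M$ for all Fréchet normals to $S$ at all points near $\omega_0$.

**Proposition 3.3.** *A closed subspace $M\subset X$ is correcting if and only if $\nu(\Omega,M)<\infty$. In that case $\operatorname{reg}_M=\nu(Z,M)$.*

*Proof.* Define $\Psi:\Omega\rightrightarrows M$ by $\Psi(\omega)=\{u\in M:\omega+u\in S\}$. The automorphism $(\omega,u)\mapsto(\omega+u,u)$ maps $\operatorname{gph}\Psi$ onto $S\times M$. Hence the Fréchet normals to $\operatorname{gph}\Psi$ at $(\omega,u)$ are the pairs $(\omega^*,x^*|_M)$ with $\omega^*\in\widehat N(\omega+u;S)$.

Suppose that (3.1) holds. For $\omega,\omega'$ near $\omega_0$ and small $u\in\Psi(\omega')$,

$$\operatorname{dist}(u,\Psi(\omega))=\rho_M(\omega+u)\le c\|\omega-\omega'\|.$$

So $\Psi$ is pseudo-Lipschitzian around $(\omega_0,0)$. Conversely, let $\Psi$ have this property with constant $\ell$. For $\omega'\in S$ we have $0\in\Psi(\omega')$, so $\rho_M(\omega)\le\ell\|\omega-\omega'\|$ when both points are near $\omega_0$. This gives (3.1). The first assertion now follows from Theorem 2.1.

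Let $M$ be correcting, $C>\nu(\Omega,M)$ and $\ell>\nu(Z,M)$. Keep the norm of $M$, and give the domain of $\Psi$ the equivalent norm $(C/\ell)(\|x\|+\|y\|)+\|z\|$. A Fréchet normal to $S$ near $\omega_0$ then has dual norm

$$\max\{(\ell/C)\|x^*\|,(\ell/C)\|y^*\|,\|z^*\|\}\le\ell\|x^*\|_M.$$

Fix $\ell'>\ell$. By Theorem 2.1, $\rho_M(x,y,z)\le\ell'\|z-z'\|$ for $(x,y,z)$ near $\omega_0$ and $z'\in F(x,y)$ near $0$. Since $\rho_M(\omega)\to0$ as $\omega\to\omega_0$, on a smaller neighborhood this also holds for the remaining $z'\in F(x,y)$. Thus $\operatorname{reg}_M\le\nu(Z,M)$.

For the reverse inequality, let $c>\operatorname{reg}_M$, let $\omega\in S$ be near $\omega_0$, and let $\omega^*\in\widehat N(\omega;S)$. For a unit vector $\zeta\in Z$ and small $t>0$, there is $u_t\in M$ with $\|u_t\|\le ct$ and $\omega+t\zeta+u_t\in S$. Then $\langle\omega^*,t\zeta+u_t\rangle\le o(t)$, so $\langle\omega^*,\zeta\rangle\le c\|x^*\|_M$. Hence $\nu(Z,M)\le c$. ∎

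**Proposition 3.4.** *Let $X_0\subset X$ be a closed subspace such that $X/X_0$ has a weak\* angelic dual ball. The following are equivalent:*

(A) *whenever $\omega_k\to\omega_0$ and $\omega_k^*\in\widehat N(\omega_k;S)$ is a bounded sequence with $x_k^*\xrightarrow{w^*}0$ and $\|x_k^*\|_{X_0}\to0$, we have $\|\omega_k^*\|\to0$;*

(B) *$X_0+L$ is correcting for some finite-dimensional $L\subset X$.*

*Proof.* Assume (B) and put $M=X_0+L$. Since $X_0$ has a finite-dimensional complement in $M$, every sequence as in (A) satisfies $\|x_k^*\|_M\to0$. Proposition 3.3 gives $\|\omega_k^*\|\to0$.

Now suppose that (B) fails. Let $A_k$ consist of all $a^*\in X_0^\perp$ such that $\|a^*-x^*\|\le1/k$ for the first component $x^*$ of some unit Fréchet normal at a point of $S\cap B_{1/k}(\omega_0)$. These sets lie in the ball of radius $2$.

Given a finite-dimensional $L$, Proposition 3.3 provides such a normal with $\|x^*\|_{X_0+L}\le1/k$. Subtract from $x^*$ a norm-preserving extension of its restriction to $X_0+L$. The result belongs to $A_k$ and vanishes on $L$. As $L$ is arbitrary, $0$ lies in the weak* closure of $A_k$.

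Apply Lemma 2.2 in $X_0^\perp=(X/X_0)^*$. We obtain $k_j\to\infty$ and a weak* null sequence $a_j^*\in A_{k_j}$. The associated unit normals violate (A). ∎

**Proposition 3.5.** *Every finite-dimensional correcting subspace $L$ has the property in Theorem 3.2(ii), with*

$$C_\varepsilon=32R\log(2R+1),\qquad R=12+32/\varepsilon.$$

*Proof.* Write $\rho=\rho_L$ and $n=\dim L$. If $n=0$, take $u=0$. Assume $n\ge1$.

*Step 1: preparation.* Choose $r>0$ such that $S\cap B_r(\omega_0)$ is closed and (3.1) holds on $B_r(\omega_0)$. Put $\delta=r/(c+2)$. For $\omega\in B_\delta(\omega_0)$ we have $\rho(\omega)\le c\delta$, so the infimum defining $\rho(\omega)$ is attained at some $p\in L$. If also $\omega'\in B_\delta(\omega_0)$, then

$$\rho(\omega')\le\|p\|+\rho(\omega'+p)\le\rho(\omega)+c\|\omega'-\omega\|.$$

Thus $\rho$ is $c$-Lipschitzian on $B_\delta(\omega_0)$.

Let $\Lambda$ be a maximal $1$-separated subset of $L\cap B_R(0)$. It is a $1$-net of this ball, and $|\Lambda|\le(2R+1)^n$ by comparison of volumes. Put

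$$r_k=2^{-k}\frac{\delta}{2R},\qquad U=\{\omega\in B_{\delta/2}(\omega_0):\rho(\omega)\le r_0\}.$$

For each $k\ge1$, independently, draw an order on $\Lambda$ and a threshold as in Lemma 2.3. The same draws are used for all $\omega\in U$.

*Step 2: construction.* Starting from $v_0=0$, we define $v_k=v_k(\omega)\in v_{k-1}+r_k\Lambda$ with $\rho(\omega+v_k)\le2r_k$. All candidates for $v_k$ have norm at most $R\sum_{j\ge1}r_j=\delta/2$, so Step 1 applies to the points involved.

Suppose that $v=v_{k-1}$ has been defined, so that $\rho(\omega+v)\le4r_k$. Call stage $k$ *central* if $2\|v\|+4r_k\le Rr_k$, and put

$$m=\begin{cases}\rho(\omega)&\text{if stage }k\text{ is central},\\ \|v\|+4r_k&\text{otherwise}.\end{cases}$$

In both cases there is $p\in L$ with

$$\omega+p\in S,\qquad\|p\|\le m,\qquad\|p-v\|\le Rr_k.$$

In the central case, take a shortest correction of $\omega$ and use $\rho(\omega)\le\|v\|+4r_k$. In the other case, add to $v$ a shortest correction of $\omega+v$.

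Define

$$\phi(\lambda)=r_k^{-1}\max\{\rho(\omega+v+r_k\lambda),\ \|v+r_k\lambda\|-m\},\qquad\lambda\in\Lambda.$$

Some $v+r_k\lambda$ is within $r_k$ of $p$, so $\min\phi\le1$. Set $v_k=v+r_k\lambda(\phi)$, using the $k$th draw. Since the threshold is at most $2$,

$$\rho(\omega+v_k)\le2r_k,\qquad\|v_k\|\le m+2r_k.\tag{3.6}$$

The random vectors $v_k$ converge to a random vector $u(\omega)$ with

$$\|u(\omega)-v_k\|\le Rr_k.\tag{3.7}$$

By (3.6) and local closedness, $\omega+u(\omega)\in S$.

*Step 3: length of the correction.* Stage $1$ is central. If infinitely many stages are central, (3.6) gives $\|u(\omega)\|\le\rho(\omega)$. Otherwise let $k$ be the last central stage. Since stage $k+1$ is not central,

$$(R-4)r_k/4<\|v_k\|\le\rho(\omega)+2r_k,$$

and so $8r_k<\varepsilon\rho(\omega)$. For $j>k$, (3.6) gives $\|v_j\|\le\|v_{j-1}\|+6r_j$. Therefore $\|u(\omega)\|\le\rho(\omega)+8r_k$, which proves (3.2).

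*Step 4: stability.* Fix $\omega,s,t$, and let $k\ge0$ be the least index with $2Rr_k\le st$. By (3.7), estimate (3.3) holds provided that $v_k(\omega')=v_k(\omega)$ for all $\omega'\in U\cap B_t(\omega)$. This is automatic if $k=0$. If $k\ge1$, then $r_k>st/(4R)$.

Let $1\le j\le k$ and condition on the first $j-1$ draws. If $v_{j-1}(\omega')=v_{j-1}(\omega)$, then stage $j$ is of the same kind for both points, and their functions $\phi$ differ by at most $ct/r_j$. By Lemma 2.3, all such $\omega'$ satisfy $v_j(\omega')=v_j(\omega)$ outside an event of probability at most

$$\frac{2ct}{r_j}(1+\log|\Lambda|)\le\frac{4ctn\log(2R+1)}{r_j}.$$

Finally, $\sum_{j=1}^k1/r_j\le2/r_k\le8R/(st)$. Summing the probabilities gives the bound $C_\varepsilon cn/s$. ∎

**Remark 3.6.** Proposition 3.4 also covers mappings that are not SNC. For $X_0=X$ it requires nothing beyond the Asplund property and is a form of Mordukhovich's criterion. The case $X_0=\{0\}$ is the one used next.

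*Proof of Theorem 3.2.* For the equivalence, it suffices to show that (a) is the same as (A) with $X_0=\{0\}$. Assume (a), and take a sequence as in (A). Every subsequence has a further subsequence converging weak* to some $(0,y^*,-z^*)\in N(\omega_0;S)$. This limit is $0$ by (1.4), and the convergence is in norm by SNC. Hence (A) holds. Conversely, weak* convergent sequences are bounded, so (A) implies both SNC and (1.4).

(i) Let $L$ be correcting and $C>\nu(\Omega,L)$. Since $\dim L<\infty$, the inequality

$$\|\omega^*\|\le C\|x^*\|_L\tag{3.8}$$

passes from Fréchet normals near $\omega_0$ to all of $N(\omega_0;S)$. This proves necessity.

If $L$ is not correcting, there are unit Fréchet normals at points $\omega_k\to\omega_0$ with $\|x_k^*\|_L\to0$. The weak* limit of a subsequence belongs to $N(\omega_0;S)$ and vanishes on $L$. It is nonzero by SNC.

(ii) This is Proposition 3.5.

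(iii) Let $\kappa_L$ be the supremum in (3.4). Passing to weak* limits gives $\kappa_L\le\nu(Z,L)$. If $0<\ell<\nu(Z,L)$, then arbitrarily near $\omega_0$ there are Fréchet normals with

$$\|z^*\|=\ell,\qquad\|x^*\|_L\le1.\tag{3.9}$$

They are bounded by (3.8). Since $\dim Z<\infty$, a weak* subsequential limit also satisfies (3.9), so $\kappa_L\ge\ell$. Proposition 3.3 now gives (3.4).

Clearly $\kappa\le\inf_L\kappa_L$. Let $0<\ell<\inf_L\kappa_L$. Fix a finite-dimensional correcting $L_0$ and $C>\nu(\Omega,L_0)$. Let $P_k$ be the set of first components of those Fréchet normals at points of $S\cap B_{1/k}(\omega_0)$ that satisfy $\|\omega^*\|\le C$ and $\|z^*\|=\ell$.

Every finite-dimensional $L\supset L_0$ is correcting. So, by (3.9), the weak* compact sets

$$\overline{P_k}^{\,w^*}\cap\{x^*:\|x^*\|_L\le1\},\qquad k\ge1,\quad L\supset L_0,$$

are nonempty and have the finite intersection property. A common point $\bar x^*$ satisfies $\|\bar x^*\|\le1$.

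Apply Lemma 2.2 to the sets $P_k-\bar x^*$, and pass to a subsequence along which the other two components of the normals converge weak*. We obtain $(\bar x^*,y^*)\in D^*F(\omega_0)(z^*)$ with $\|z^*\|=\ell$. Thus $\kappa\ge\ell$. ∎

**Remark 3.7.** The second conclusion of [11, Theorem 3.4] persists under (a) by known calculus. Let $g$ be a continuous linear map between Asplund spaces, let $S$ be locally closed and SNC at $g(p)$, and let $N(g(p);S)\cap\ker g^*=\{0\}$. Then $N(p;g^{-1}(S))\subset g^*N(g(p);S)$ by [16, Theorem 3.8]. For $g(x,y)=(x,y,0)$ this reads

$$D^*G(y_0,x_0)(x^*)\subset\bigcup_{z^*}\{y^*:(-x^*,y^*)\in D^*F(\omega_0)(z^*)\}.$$

Equality holds if $F$ is graphically regular at $\omega_0$, because $g^*$ maps Fréchet normals to Fréchet normals.

We turn to sharpness, beginning with the assumption on $X$.

**Proposition 3.8.** *Let $X$ be an Asplund space whose dual ball is not weak\* angelic. Then there are a Hilbert space $Y$ and a concave Lipschitzian $f:X\times Y\to\mathbb R$ such that $F=f+\mathbb R_+$ satisfies* (a) *but not* (b) *at the origin.*

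*Proof.* After a translation, there is a bounded set $A\subset X^*$ that has $0$ in its weak* closure but contains no weak* null sequence. Put $\beta=\sup_{a\in A}\|a\|$ and $Y=\mathbb R\oplus_2\ell_2(A)$. For $y=(\eta,(y_a))$, define

$$f(x,y)=\eta+\inf_{a\in A}(\langle a,x\rangle+y_a).$$

Thus $f$ is the infimum of the functionals in $B=\{(a,1,e_a):a\in A\}$, where the $e_a$ are the unit coordinate vectors. The set $B$ is bounded and uniformly separated, hence norm closed.

Let $p^*$ be a Fréchet subgradient of $f$ at $p$. Choose $b_j\in B$ with $\langle b_j,p\rangle\to f(p)$. Given $\varepsilon>0$, for some $\delta>0$ and all $h$ with $\|h\|=\delta$,

$$\langle p^*,h\rangle-\varepsilon\delta\le f(p+h)-f(p)\le\langle b_j,h\rangle+\langle b_j,p\rangle-f(p).$$

Hence $\limsup_j\|p^*-b_j\|\le\varepsilon$, and so $p^*\in B$. As $f$ is Lipschitzian, every Fréchet normal to $S=\operatorname{epi}f$ has the form $\lambda(a,1,e_a,-1)$ with $\lambda\ge0$ and $a\in A$.

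If $\lambda_ka_k\xrightarrow{w^*}0$, then $\lambda_k\to0$, since $A$ contains no weak* null sequence. This gives (A) with $X_0=\{0\}$, which implies (a) without any angelicity assumption.

Given a finite-dimensional $L$ and $c>0$, choose $a\in A$ with $\|a\|_L<1/(2c)$. Let $t>0$, $0<\tau\le t/(4\beta c)$ and $y=(t+\tau,-te_a)$. For $u\in L$ with $\|u\|\le2c\tau$, the infimum defining $f(u,y)$ is attained at $a$, and $f(u,y)=\tau+\langle a,u\rangle>0$. Hence

$$\rho_L(0,y,0)\ge2c\tau>c\operatorname{dist}(0,F(0,y)).$$

Letting $t\downarrow0$ shows that (b) fails. ∎

**Example 3.9** (the probability bound is optimal). Let $X=Y=Z=\mathbb C^n$ with the maximum norm, so that the real dimension is $2n$. Let $F(x,y)=q(x)-y$, where $q$ acts on each coordinate by $re^{i\alpha}\mapsto re^{2i\alpha}$. The map $q$ is $2$-Lipschitzian. Halving the angle between two complex numbers, with their moduli fixed, does not increase their distance. Therefore

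$$\rho_X(x,y,z)\le\|q(x)-y-z\|\le2\operatorname{dist}((x,y,z),S),$$

and $X$ is correcting with $c=2$ for every $n$.

Let $\xi$ be any random selection of $G$ near $0$, such as $\xi(y)=u(0,y,0)$. Fix a small $r>0$ and an integer $N\ge2$. Put $s=N/(2\pi)$ and $t=r/s$. We claim that for some $y$ with $\|y\|=r$, the bound

$$\|\xi(y')-\xi(y)\|\le st\quad\text{whenever }\|y'\|=r,\ \|y'-y\|\le t$$

fails on an event of probability at least

$$\frac{n}{n+2\pi s}.\tag{3.10}$$

The counting argument below is related to the problem of blocking cycles in a discrete torus [3].

For $j\in T=(\mathbb Z/N\mathbb Z)^n$, let $y(j)=(re^{2\pi ij_m/N})_m$. Fix an outcome. Then $\xi(y(j))=(re^{\pi i\sigma(j)_m/N})_m$, where $\sigma(j)\in(\mathbb Z/2N\mathbb Z)^n$ and $\sigma(j)\equiv j\pmod N$.

Call $j$ *good* if $\|\xi(y(j+h))-\xi(y(j))\|\le r$ for all $h\in\{0,1\}^n$. Since $\|y(j+h)-y(j)\|\le t$ and $st=r$, the bound fails at $y(j)$ unless $j$ is good.

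If $j$ is good, then $\sigma(j+h)=\sigma(j)+h$, since otherwise some coordinate of $\xi$ would change by at least $r\sqrt2$. Hence the image $V$ of the good indices under $\sigma$ satisfies $V+\{0,1\}^n\subset\sigma(T)$.

The set $\sigma(T)$ has $N^n$ points and contains at most $N$ of the $2N$ points of each coordinate cycle. A nonempty proper subset of a cycle gains at least one point when its shift by one step is added to it. Adding such a shift therefore multiplies the size of any subset of $\sigma(T)$ by at least $1+1/N$. Doing this in each coordinate in turn gives

$$|V|\le N^n(1+1/N)^{-n}\le N^n\frac N{N+n}.$$

By averaging, some $j$ is good with probability at most $N/(N+n)$. This proves (3.10).

Thus the order $\dim L/s$ in Theorem 3.2(ii) cannot be improved. Also, $G$ has no continuous selection near $0$, since such a selection would make every $j$ good for large $N$.

On the space $c_0$ of complex null sequences, the same formula defines a system for which $X$ is correcting with $c=2$, while (3.10) applies for every $n$. So metric regularity alone gives no bound of the form $C/s$, even if corrections may lie anywhere in $X$.

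**Example 3.10.** In each case below, $Y=\mathbb R$ and $\omega_0=0$.

(1) Let $X\neq\{0\}$ be a Hilbert space and $F(x,y)=y-\|x\|+\mathbb R_+$. Then $X$ is correcting with constant $1$. If a unit vector $e$ is orthogonal to $M$, then for $r,t>0$,

$$\rho_M(re,r+t,0)=\sqrt{2rt+t^2},\qquad\operatorname{dist}(0,F(re,r+t))=t.$$

So no proper closed subspace is correcting. For infinite-dimensional $X$, this shows that (b) is strictly stronger than metric regularity. For $X=\mathbb R^n$, it shows that $\dim L$ cannot be bounded in terms of $\dim Y+\dim Z$.

(2) Let $X=\mathbb R\oplus_2\ell_2$ and $F((a,b),y)=a+y-\|b\|+\mathbb R_+$. The nonzero Fréchet normals are the positive multiples of $((1,-b/\|b\|),1,-1)$ with $b\ne0$. Hence (a) holds and $\kappa=1$, whereas $\operatorname{reg}_X=1/\sqrt2$ by Proposition 3.3.

(3) Let $X=\mathbb R$, $Z=\ell_2$ and $F(x,y)=\{z:\varphi(z)\le x\}$, where $\varphi(z)=\sup_k\max\{|z_k|-1/k,0\}$. Since $\varphi$ is Lipschitzian, $X$ is correcting. The graph is convex and contains $(0,0,\pm e_k/k)$, so $\kappa=0$. The points $(0,0,2e_k/k)$ show that $\operatorname{reg}_X\ge1$. Thus (iii) needs $\dim Z<\infty$.

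Our first corollary says that Galerkin approximations of (1.1) are eventually solvable and uniformly regular.

**Corollary 3.11.** *In the setting of Theorem 3.2, assume* (a)*. Let $X_j\subset X$ be closed subspaces with $\operatorname{dist}(x,X_j)\to0$ for every $x\in X$. Then there are $c'>0$ and a neighborhood of $(x_0,y_0)$ on which, for all large $j$,*

$$\operatorname{dist}(x,G(y)\cap X_j)\le c'\big(\operatorname{dist}(x,X_j)+\operatorname{dist}(0,F(x,y))\big).$$

*Proof.* By (b), there are a finite-dimensional $L$ and $c,r>0$ such that $S\cap B_r(\omega_0)$ is closed and every $\omega\in B_r(\omega_0)$ has a correction $u\in L$ with $\|u\|\le c\operatorname{dist}(\omega,S)$. By compactness of the unit sphere of $L$, for large $j$ every $u\in L$ is within $\|u\|/(2c)$ of some $u'\in X_j$.

Replacing $\omega$ by $\omega+u'$ at least halves its distance to $S$, and $\|u'\|\le(c+\frac12)\operatorname{dist}(\omega,S)$. Iteration gives

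$$\rho_{X_j}(\omega)\le(2c+1)\operatorname{dist}(\omega,S)\quad\text{on }B_{r/(2c+2)}(\omega_0).$$

Choose $x'\in X_j$ with $\|x-x'\|\le2\operatorname{dist}(x,X_j)$. For $(x,y)$ near $(x_0,y_0)$ and large $j$, the point $(x',y,0)$ lies in this ball. Applying the estimate there gives the result with $c'=4c+4$. ∎

For metrically regular mappings with convex inverse values, Dontchev [6] obtained continuous calm selections. Under (a), the selection can be made Lipschitzian.

**Corollary 3.12.** *In the setting of Theorem 3.2, assume* (a)*, and let $\{x:z\in F(x,y)\}$ be convex for $(y,z)$ near $(y_0,0)$. Then, for every finite-dimensional correcting $L$, there is a deterministic Lipschitzian map $u$ from a neighborhood of $\omega_0$ to $L$ that satisfies (3.2) with $\varepsilon=1$.*

*Proof.* We use the truncation method of [2, Section 9.4]. For $\omega$ near $\omega_0$, the set

$$K(\omega)=\{u\in L:\omega+u\in S,\ \|u\|\le2\rho_L(\omega)\}$$

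is nonempty, compact and convex. Let $u\in K(\omega)$, $t=c\|\omega-\omega'\|>0$ and $d=\rho_L(\omega')$. By Step 1 of Proposition 3.5, $\omega'$ has corrections $u',p\in L$ with

$$\|u'-u\|\le t,\qquad\|u'\|\le2d+3t,\qquad\|p\|=d.$$

For $\lambda=3t/(d+3t)$, the point $(1-\lambda)u'+\lambda p$ belongs to $K(\omega')$ and is within $10t$ of $u$. Hence $K$ is Lipschitzian in the Hausdorff metric.

In a finite-dimensional space, the Steiner point of a compact convex set belongs to the set and is Lipschitzian in that metric [2, Section 9.4]. Take $u(\omega)$ to be the Steiner point of $K(\omega)$. ∎

**Corollary 3.13.** *In the setting of Theorem 3.2, assume* (a) *and let $F$ be graphically regular at $\omega_0$. Put $N=N(\omega_0;S)$ and $N_0=N\cap(-N)$. Then $m=\dim N_0$ is finite. The least dimension of a correcting subspace is $m$ if $N=N_0$, and $m+1$ otherwise.*

*Proof.* By graphical regularity, $N$ is convex. Fix a finite-dimensional correcting $L_0$, and let $Q\subset L_0^*$ be the convex cone of restrictions of elements of $N$. By (3.8) and weak* sequential compactness, $Q$ is the outer limit of the restricted Fréchet normal cones. Hence $Q$ is closed.

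By (3.8), restriction is injective on $N_0$, so $m<\infty$. Two elements of $N$ with opposite restrictions have sum $0$, again by (3.8). Thus an element of $N$ whose restriction lies in $Q\cap(-Q)$ belongs to $N_0$.

Since $Q$ is a closed convex cone, there is $e\in L_0$ at which every element of $Q\setminus(-Q)$ is negative. If $N=N_0$, take $e=0$. Choose an $m$-dimensional $L_1\subset L_0$ on which no nonzero element of $N_0$ vanishes. Then no nonzero element of $N$ vanishes on $L_1+\mathbb Re$, so this subspace is correcting by (i).

Conversely, let $L$ be finite-dimensional and correcting. By (i), restriction embeds $N_0$ in $L^*$, so $\dim L\ge m$. If $\dim L=m$, every element of $N$ agrees on $L$ with an element of $N_0$. Their difference lies in $N$ and vanishes on $L$, so it is $0$. Hence $N=N_0$. ∎

## References

1. D. Amir and J. Lindenstrauss, The structure of weakly compact sets in Banach spaces, *Ann. of Math.*, **88** (1968), 35-46.
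2. J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, Boston, 1990.
3. B. Bollobás, G. Kindler, I. Leader and R. O'Donnell, Eliminating cycles in the discrete torus, *Algorithmica*, **50** (2008), 446-454.
4. G. Calinescu, H. Karloff and Y. Rabani, Approximation algorithms for the 0-extension problem, *SIAM J. Comput.*, **34** (2005), 358-372.
5. N. D. Cuong and A. Y. Kruger, Uniform regularity of set-valued mappings and stability of implicit multifunctions, *J. Nonsmooth Anal. Optim.*, **2** (2021), 6599.
6. A. L. Dontchev, A local selection theorem for metrically regular mappings, *J. Convex Anal.*, **11** (2004), 81-94.
7. M. Fabian and B. S. Mordukhovich, Sequential normal compactness versus topological normal compactness in variational analysis, *Nonlinear Anal.*, **54** (2003), 1057-1067.
8. H. Gfrerer and B. S. Mordukhovich, Robinson stability of parametric constraint systems via variational analysis, *SIAM J. Optim.*, **27** (2017), 438-465.
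9. H. Gfrerer and J. V. Outrata, On Lipschitzian properties of implicit multifunctions, *SIAM J. Optim.*, **26** (2016), 2160-2189.
10. N. Q. Huy, D. S. Kim and K. V. Ninh, Stability of implicit multifunctions in Banach spaces, *J. Optim. Theory Appl.*, **155** (2012), 558-571.
11. N. Q. Huy and J.-C. Yao, Metric regularity of parametric generalized inequality systems, *Taiwanese J. Math.*, **14** (2010), 2107-2123.
12. A. D. Ioffe, Codirectional compactness, metric regularity and subdifferential calculus, in: *Constructive, Experimental, and Nonlinear Analysis*, CMS Conf. Proc. 27, 2000, 123-163.
13. Yu. S. Ledyaev and Q. J. Zhu, Implicit multifunction theorems, *Set-Valued Anal.*, **7** (1999), 209-238.
14. J. R. Lee and A. Naor, Extending Lipschitz functions via random metric partitions, *Invent. Math.*, **160** (2005), 59-95.
15. P. D. Loewen, Limits of Fréchet normals in nonsmooth analysis, in: *Optimization and Nonlinear Analysis*, Pitman Res. Notes Math. Ser. 244, 1992, 178-188.
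16. B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation, Vol. I: Basic Theory*, Springer, Berlin, 2006.
17. H. V. Ngai, N. H. Tron and M. Théra, Implicit multifunction theorems in complete metric spaces, *Math. Program.*, **139** (2013), 301-326.
18. T. T. A. Nghia, A note on implicit multifunction theorems, *Optim. Lett.*, **8** (2014), 329-341.
19. P. J. Nyikos, Metrizability and the Fréchet-Urysohn property in topological groups, *Proc. Amer. Math. Soc.*, **83** (1981), 793-801.
20. S. M. Robinson, Stability theory for systems of inequalities, II. Differentiable nonlinear systems, *SIAM J. Numer. Anal.*, **13** (1976), 497-513.
21. N. D. Yen and J.-C. Yao, Point-based sufficient conditions for metric regularity of implicit multifunctions, *Nonlinear Anal.*, **70** (2009), 2806-2815.
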